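# Tangent control: a second-order error bound for correlated bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Bayesian bandits with correlated arms when the posterior variance $d$ is small. The Asymptotic Randomised Control (ARC) algorithm of Cohen and Treetanthiploet loses $O(\|d\|)$ against the optimal policy, and we show that this order is exact. Approximating the expected rewards by a controlled random walk, we obtain a policy which loses only $O(\|d\|^2)$, uniformly in the posterior mean. This needs one extra continuity hypothesis, which holds for Gaussian and binomial bandits. The corresponding entropy-regularised bound does not diverge at zero temperature. An explicit semi-index achieves the same order for two arms, for independent arms, and for arbitrary correlations away from three-way ties. The exponent 2 is optimal among local rules, and ties between many arms are #P-hard to resolve to this accuracy.

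## 1 Introduction

An arm of a bandit is valuable both for the reward it pays and for what it reveals. For independent arms, Gittins and Jones [7] showed that one index per arm balances these two benefits optimally. For correlated arms there is in general no such index, and one faces a Bellman equation on the space of posterior distributions.

Cohen and Treetanthiploet [4] approximate this equation when the posterior variance $d$ is small. They smooth the maximum with an entropy term of weight $\lambda$ and apply an Itô expansion. Their ARC policy has error $O(\|d\|^3(1+\lambda^{-2}+\lambda^{-3}\|d\|))$ in the regularised problem. With $\lambda\asymp\|d\|$ it has error $O(\|d\|)$ in the original problem [4, Theorems 2.1 and 2.2]. We know of no later improvement of these bounds.

The obstacle is a matter of scale. The posterior mean moves by about $\|d\|$ at each step, and near a tie the value function bends on that same scale, so a Taylor expansion gains nothing there. However, the *law* of the step changes by only $O(\|d\|^2)$. We therefore freeze this law and keep the maximum intact. We call the resulting controlled random walk the *tangent problem*.

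Our main contribution is to lower the two errors to
$$O\big(\|d\|^3(1+(\lambda+\|d\|)^{-1})\big)\qquad\text{and}\qquad O(\|d\|^2),$$
for any number of arms, any correlation structure and non-linear rewards. In general the policy requires a fixed point in $K-1$ variables, where $K$ is the number of arms. When at most two arms are in contention we replace it by a formula, which for Gaussian bandits costs as little as ARC. As in [4], the discount factor is fixed and the benchmark is the Bayes-optimal value.

Section 2 constructs the policies and states the results. Section 3 relates them to earlier methods. Section 4 contains the proofs, with two technical lemmas proved in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|_\infty$ for the supremum norm of a function. The basis vectors of $\mathbb R^K$ are $e_i$, their sum is $\mathbf 1$, and $\mathcal U$ is the probability simplex. The letter $Z$ denotes a standard normal variable or vector. Constants $C,c>0$ may change between lines. They may depend on the discount factor, the dimensions, the entropy and the bounds in our hypotheses, but not on the state, $\lambda$ or time.

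## 2 Tangent control approach

### 2.1 Bandit structures

We keep in mind two families from [4, Section 2.1]. In both, the posterior is described by an estimate $m$ and an uncertainty $d$.

**Example 2.1 (Gaussian bandit).** The parameter $\theta\in\mathbb R^p$ has posterior $N(m,d)$, and arm $i$ reveals $B_i^\top\theta$ plus standard normal noise. Then $m$ changes by $\sigma_i(d)Z$ and $d$ changes by $-\sigma_i\sigma_i^\top(d)$, where
$$\sigma_i(d)=dB_i(I+B_i^\top dB_i)^{-1/2}.$$
We take $0\preceq d\preceq hI$, with the operator norm. This covers classical, linear, side-information and semi-bandit feedback. We call the bandit *normalised* if $h=1$, $\|B_i\|\le1$, and arm $i$ has expected reward $a_i^\top m+a_i^0$ with $|a_i|\le1$.

**Example 2.2 (Binomial bandit).** The coordinates $\theta_j$ are independent, with laws $\mathrm{Beta}(m_j/d_j,(1-m_j)/d_j)$. Arm $i$ reveals the number $Y$ of successes in $n=n_{ij}$ trials of coordinate $j$. Then $m_j$ changes by $d_j(Y-nm_j)/(1+nd_j)$ and $d_j$ changes by $-nd_j^2/(1+nd_j)$, where
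$$\mathbb P(Y=y)=\binom ny\frac{\prod_{l=0}^{y-1}(m_j+ld_j)\prod_{l=0}^{n-y-1}(1-m_j+ld_j)}{\prod_{l=0}^{n-1}(1+ld_j)}.\tag{2.1}$$

### 2.2 The diffusive control problem

The state is $s=(m,d)\in\Theta\times\mathcal D$. Here $\Theta\subseteq\mathbb R^p$ is convex, and $\mathcal D$ is a compact convex subset of a finite-dimensional space with norm $\|\cdot\|$. There are $K\ge2$ arms. Arm $i$ pays $f_i(s)$ and moves the state to
$$\Phi_i(s)=\big(m+\mu_i(s)+N_i(s),\ d+b_i(s)\big)\in\Theta\times\mathcal D.$$
The noise $N_i(s)$ is drawn afresh at each step, from a law which is measurable in $s$.

**H.1.** The function $f$ is three times differentiable, with bounded derivatives of orders 1, 2 and 3.

**H.2.** There is $k\ge3$ such that, for all $i$ and $s$:

1. $\|d+b_i(s)\|\le\|d\|$.
2. $N_i(s)$ has mean zero and covariance $\sigma_i\sigma_i^\top(s)$, and $\mathbb E|N_i(s)|^k\le C\|d\|^k$.
3. Each $\psi\in\{\mu_i,b_i,\sigma_i\sigma_i^\top\}$ satisfies $|\psi|+|\partial_m\psi|\le C\|d\|^2$ and $|\partial_d\psi|\le C\|d\|$.

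With $k=3$, these follow from the hypotheses of [4]. The next hypothesis is new. It asks of the law of the noise what (H.2) asks of its covariance.

**H.3.** Whenever $\|d'\|\le\|d\|$, there is a coupling $(N,N')$ of $N_i(s)$ and $N_i(s')$ with
$$\mathbb E\big[(\|d\|+|N|+|N'|)\,|N-N'|\big]\le C\|d\|\big(\|d\|\,|m-m'|+\|d-d'\|\big).$$

*Remark 2.1.* Both examples satisfy (H.2) for every $k$, and both satisfy (H.3). In Example 2.1, $\sigma_i$ is Lipschitz, so we use the same $Z$ at the two states. In Example 2.2, $|N_i|\le C\|d\|$ and (2.1) is Lipschitz in $s$. A maximal coupling of the counts therefore gives $\mathbb E|N-N'|\le C(\|d\||m-m'|+\|d-d'\|)$.

As in [4], fix a bounded entropy $\mathcal H$ on $\mathcal U$ such that $S(a)=\max_{u\in\mathcal U}(u\cdot a+\mathcal H(u))$ has bounded derivatives of orders 1, 2 and 3. Shannon entropy is an example. For $\lambda\ge0$, put
$$S^\lambda(a)=\max_{u\in\mathcal U}\big(u\cdot a+\lambda\mathcal H(u)\big),$$
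and let $\nu^\lambda(a)$ be the maximiser. For $\lambda>0$ we have $S^\lambda(a)=\lambda S(a/\lambda)$ and $\nu^\lambda=\nabla S^\lambda$. For $\lambda=0$ we select the first maximal coordinate.

At each time $t\ge0$, a policy $\varphi$ uses the past to choose $U_t\in\mathcal U$, and draws the arm $A_t$ from $U_t$. For a discount factor $\beta\in(0,1)$, define
$$V^{\lambda,\varphi}(s)=\mathbb E_s\sum_{t\ge0}\beta^t\big(U_t\cdot f(s_t)+\lambda\mathcal H(U_t)\big),\qquad V^\lambda=\sup_\varphi V^{\lambda,\varphi}.$$
We omit $\lambda$ when it is zero, and call $V-V^\varphi$ the *loss* of $\varphi$. If $d=0$ the state does not move and all our approximations are exact, so we assume $d\ne0$.

### 2.3 The tangent problem

Let $Y=(Y_1,\dots,Y_K)$ be a tuple of integrable random vectors in $\mathbb R^K$. Consider a walk on $\mathbb R^K$ in which action $i$, taken at $x$, pays $x_i$ and adds an independent copy of $Y_i$. Its Bellman equation is
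$$v(x)=S^\lambda(q(x)),\qquad q_i(x)=x_i+\beta\,\mathbb E\,v(x+Y_i).\tag{2.2}$$
By Lemma 4.1 there is a unique solution for which $v(x)-\max_ix_i/(1-\beta)$ is bounded. We denote it by $(v^{\lambda,Y},q^{\lambda,Y})$. Translations along $\mathbf 1$ only add a constant, so (2.2) has $K-1$ effective variables, whatever the dimension of the posterior.

**Definition 2.1.** Let $\Delta_i(s)=f(\Phi_i(s))-f(s)$, and set
$$Q^\lambda(s)=q^{\lambda,\Delta(s)}(f(s)),\qquad W^\lambda(s)=S^\lambda(Q^\lambda(s)).$$
The *tangent policy* is the feedback policy $\hat\varphi^\lambda(s)=\nu^\lambda(Q^\lambda(s))$.

### 2.4 From the tangent problem to a semi-index

With two arms, a centred movement common to both rewards does not affect the decision. We may therefore attribute the whole change in $f_1-f_2$ to the arm which was played. In the tangent problem this turns two correlated arms into two independent ones, whose Gittins indices can be computed.

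For a centred integrable real variable $X$, let $\Sigma_n$ be the sum of $n$ independent copies of $X$. Define the *learning premium*
$$\ell(X)=\sum_{n\ge1}\frac{\beta^n}{n}\,\mathbb E\,\Sigma_n^+.$$
It is non-negative, and termwise comparison gives
$$|\ell(X)-\ell(X')|\le\frac{\beta}{1-\beta}\,\mathbb E|X-X'|.\tag{2.3}$$
For normal variables and $\gamma\ge0$,
$$\ell(\gamma Z)=c_\beta\gamma,\qquad c_\beta=\frac1{\sqrt{2\pi}}\sum_{n\ge1}\frac{\beta^n}{\sqrt n}.$$

**Definition 2.2.** Let $X_{ij}(s)=\partial_m(f_i-f_j)(s)\,N_i(s)$ and $\ell_{ij}=\ell(X_{ij})$. The *semi-index policy* $\bar\varphi$ plays an arm maximising
$$\alpha_i(s)=\min_{j\ne i}\big(f_i(s)-f_j(s)+\ell_{ij}(s)-\ell_{ji}(s)\big).\tag{2.4}$$

### 2.5 Description of the main results

Our first bound is smaller than that of [4, Theorem 2.1] even without (H.3), since it stays finite as $\lambda\downarrow0$. With (H.3) it also gains a power of $\lambda$.

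**Theorem 2.1 (Regularised problem).** *Assume (H.1) and (H.2). Put $r=1$ if (H.3) holds and $r=2$ otherwise. For all $\lambda\ge0$ and all states,*
$$|V^\lambda-W^\lambda|+\big(V^\lambda-V^{\lambda,\hat\varphi^\lambda}\big)\le C\|d\|^3\big(1+(\lambda+\|d\|)^{-r}\big).$$

At $\lambda=0$ this improves [4, Theorem 2.2] by a full order. It also determines the loss of every other policy to the same accuracy.

**Theorem 2.2 (Unregularised problem).** *Assume (H.1)–(H.3). For all states,*
$$V(s)-V^{\hat\varphi}(s)\le C\|d\|^2.$$
*More generally, every policy $\varphi$ satisfies*
$$\Big|V(s)-V^\varphi(s)-\mathbb E_s\sum_{t\ge0}\beta^t\big(W(s_t)-Q_{A_t}(s_t)\big)\Big|\le C\|d\|^2.\tag{2.5}$$
*For a normalised Gaussian bandit of any dimension, one can take $C=3\sqrt{2\log(2K)}\,(1-\beta)^{-5/2}$.*

The accuracy of the semi-index depends on two quantities. The first is the difference $g(s)$ between the largest and third largest coordinates of $f(s)$, with $g=\infty$ when $K=2$. The second is
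$$\eta(s)=\max_i\max_{j,l\ne i}\mathbb E|X_{ij}(s)-X_{il}(s)|,$$
which measures how much one arm reveals about the comparison between two others.

**Theorem 2.3 (Explicit semi-index).** *Assume (H.1)–(H.3). For all states,*
$$V(s)-V^{\bar\varphi}(s)\le C\|d\|^2+C\min\Big\{\eta(s),\ \frac{\|d\|^k}{(\|d\|+g(s))^{k-1}}\Big\}.$$

The right side is always $O(\|d\|)$. It is $O(\|d\|^2)$ at every state if $K=2$ or the arms are independent, since then $\eta=0$. For any Gaussian or binomial bandit and any fixed $\kappa>0$, it is $O(\|d\|^2)$ wherever $g(s)\ge\|d\|^{1-\kappa}$.

We turn to lower bounds. A *rule* assigns a policy to each model. We call it *local* if its first action from $s$ has the same law in any two models which share $f$ and whose transitions agree on a neighbourhood of $s$. The greedy rule, the knowledge gradient (KG) of [11], ARC with a given temperature function, $\hat\varphi$ and $\bar\varphi$ are all local.

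**Theorem 2.4 (Sharpness).** *There is $c=c(\beta)>0$ such that the following hold for all sufficiently small $\varepsilon$. Each loss occurs at a state with $\|d\|=\varepsilon$. All models have two arms, and the constants in their hypotheses do not depend on $\varepsilon$.*

1. *In one fixed Gaussian bandit, greedy, KG, and ARC with Shannon entropy and any temperature function each lose at least $c\varepsilon$.*
2. *There are two models satisfying (H.1)–(H.3), with the same $(f,\mu,b,\sigma)$, such that every feedback policy loses at least $c\varepsilon$ in one of them.*
3. *Every local rule loses at least $c\varepsilon^2$ in some model satisfying (H.1)–(H.3).*
4. *Every local rule loses at least $c\varepsilon$ in some model satisfying (H.1) and (H.2).*

Parts 1 and 2 show that no choice of entropy or temperature improves the order of the bound in [4]. Parts 3 and 4 show that, for local rules, the exponent in Theorem 2.2 is optimal and (H.3) cannot be dropped. These two parts concern the whole class of models, and do not exclude further corrections in a particular smooth family.

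Finally, when $K$ is unbounded, no cheap formula can remove the second term of Theorem 2.3.

**Theorem 2.5 (Multiple ties).** *Fix $\beta=1/2$, $\kappa>0$ and a polynomial $P$. Suppose an algorithm is given a normalised Gaussian bandit and a state, both rational. Suppose it returns in polynomial time, each to within $1/10$, the first action probabilities of a policy with loss at most $2^{P(K+p)}\|d\|^{1+\kappa}$. Then every problem in #P can be solved in polynomial time.*

### 2.6 Summary of the algorithm

The semi-index policy has no temperature to tune. For a Gaussian bandit, each round consists of three steps.

1. Compute $\ell_{ij}=c_\beta\,|\partial_m(f_i-f_j)\,\sigma_i|$ for $i\ne j$.
2. Play an arm maximising (2.4).
3. Update $(m,d)$ by Bayes' rule.

For the linear bandit with rewards $N(a_i^\top\theta,1)$, the first step reads
$$\ell_{ij}=c_\beta\,\frac{|(a_i-a_j)^\top d\,a_i|}{\sqrt{1+a_i^\top d\,a_i}}.$$
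This takes $O(K^2)$ operations given the numbers $a_i^\top d\,a_j$, which ARC also uses.

To obtain second order at every state, one solves (2.2) instead. By (2.5) it is enough to know $Q$ to accuracy $O(\|d\|^2)$. This takes $O(\log(1/\|d\|))$ iterations of (2.2), starting from $\max_ix_i/(1-\beta)$.

## 3 Comparison with other approaches to bandit problems

**ARC, greedy and KG.** The model and the small-variance question come from [4]. The greedy policy which updates its posterior already loses only $O(\|d\|)$: apply Lemma 4.1(ii) with $Y'=0$, and then (4.7). KG values information as if learning stopped after one step, and its weaknesses are studied in [6]. Theorem 2.4 shows that neither KG nor ARC improves on the order of greedy.

**Approximate Gittins indices.** For independent arms, Brezzi and Lai [2] and Yao [14] give diffusion and corrected diffusion approximations of the index. Expressing stopping thresholds and indices of processes with independent increments through their running maximum is classical; see Darling, Liggett and Taylor [5] and Kaspi and Mandelbaum [9]. Lemma 4.3 is a quantitative form of this fact, proved by Weber's prevailing-charge argument [13]. What we add is its use for correlated arms, with an error bound.

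As a check on $c_\beta$, take one normal arm with $m=0$ and $d=10^{-3}$. The table compares our premium with the Gittins index reported in [14, Table 1]. Both are multiplied by $\sqrt{1-\beta}/d$.

| $\beta$ | 0.5 | 0.7 | 0.9 | 0.95 |
|---|---|---|---|---|
| Gittins index | 0.227 | 0.345 | 0.506 | 0.566 |
| $c_\beta d/\sqrt{1+d}$ | 0.227 | 0.345 | 0.507 | 0.569 |

**Perturbation of decision processes.** Stability of values under changes of the transition kernel is standard [10]. Braverman, Gurvich and Huang [1] expand the Bellman equation using two moments, and Zheng, Honnappa and Glynn [15] treat slowly varying uncontrolled chains. Closest to our construction is the freezing of slow state variables by Wang and Jiang [12]. Here every variable is slow, and we freeze only the law of the reward increments.

## 4 Proof of the main results

Throughout, $\varepsilon=\|d\|$. We use the following telescoping identity for both the original problem and the walk. If $\beta^t\mathbb E|w(s_t)|\to0$, then
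$$V^{\lambda,\varphi}(s)-w(s)=\sum_{t\ge0}\beta^t\,\mathbb E_s\big[U_t\cdot f(s_t)+\lambda\mathcal H(U_t)+\beta w(s_{t+1})-w(s_t)\big].\tag{4.1}$$
In particular, the solution of (2.2) is the optimal value of the walk. This remains true if controls may depend on all past noise.

### 4.1 Analysis of the tangent problem

The first lemma describes how (2.2) depends on the increments. The second describes how the increments depend on the state. Both are proved in Appendix A.

**Lemma 4.1.** *Let $Y,Y'$ be tuples of integrable random vectors, with each pair $(Y_i,Y_i')$ coupled in any way.*

*(i) Equation (2.2) has a unique solution at bounded distance from $\max_ix_i/(1-\beta)$, and this distance is at most $C(\lambda+\max_i\mathbb E|Y_i|)$. The solution is convex and non-decreasing, and $v(x+a\mathbf 1)=v(x)+a/(1-\beta)$. Both $v$ and $q_i$ are $(1-\beta)^{-1}$-Lipschitz for $|\cdot|_\infty$.*

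*(ii) The solutions for $Y$ and $Y'$ satisfy*
$$\|v-v'\|_\infty+\|q-q'\|_\infty\le C\max_i\mathbb E|Y_i-Y_i'|.$$

*(iii) If $\lambda>0$ and third moments are finite, then $\|v-v'\|_\infty$ is bounded by each of*
$$C\max_i\Big(|\mathbb EY_i-\mathbb EY_i'|+\lambda^{-1}\mathbb E\big[(|Y_i|+|Y_i'|)|Y_i-Y_i'|\big]\Big),\tag{4.2}$$
$$C\max_i\Big(|\mathbb EY_i-\mathbb EY_i'|+\lambda^{-1}\big|\mathbb EY_iY_i^\top-\mathbb EY_i'Y_i'^\top\big|+\lambda^{-2}\mathbb E\big[|Y_i|^3+|Y_i'|^3\big]\Big).\tag{4.3}$$

**Lemma 4.2.** *Assume (H.1) and (H.2), and put $\Gamma_i(s)=\partial_mf(s)N_i(s)$. Then*
$$\mathbb E|\Delta_i(s)|^k+\mathbb E|\Gamma_i(s)|^k\le C\varepsilon^k,\qquad\mathbb E|\Delta_i(s)-\Gamma_i(s)|\le C\varepsilon^2.$$
*Let $s'$ satisfy $\|d'\|\le\varepsilon$. Write $\omega=\varepsilon^2+\varepsilon|m-m'|+\|d-d'\|$, $\Delta=\Delta_i(s)$ and $\Delta'=\Delta_i(s')$. Then*
$$|\mathbb E\Delta-\mathbb E\Delta'|+|\mathbb E\Delta\Delta^\top-\mathbb E\Delta'\Delta'^\top|\le C\varepsilon\omega.\tag{4.4}$$
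*Under (H.3) there is also a coupling with*
$$\mathbb E\big[(\varepsilon+|\Delta|+|\Delta'|)\,|\Delta-\Delta'|\big]\le C\varepsilon\omega.\tag{4.5}$$

### 4.2 Analysis of the regularised and unregularised problems

*Proof of Theorems 2.1 and 2.2.* Write $v_s=v^{\lambda,\Delta(s)}$, so that $W^\lambda(s)=v_s(f(s))$.

*Step 1: the tangent value changes slowly.* We claim that, for every arm $i$,
$$\mathbb E\|v_{\Phi_i(s)}-v_s\|_\infty\le E(\varepsilon):=C\min\{\varepsilon^{3-r},\ \varepsilon^3(1+\lambda^{-r})\}.\tag{4.6}$$
The second entry is read as $\infty$ when $\lambda=0$.

Condition on $s'=\Phi_i(s)$. By (H.2), $\|d'\|\le\varepsilon$ and $\mathbb E\omega\le C\varepsilon^2$. Lemma 4.1(ii), with any coupling, bounds $\|v_{s'}-v_s\|_\infty$ by $C\varepsilon$. Equations (4.3) and (4.4) bound it by $C(1+\lambda^{-1})\varepsilon\omega+C\lambda^{-2}\varepsilon^3$. Averaging over $s'$ proves the claim for $r=2$.

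Under (H.3), use the coupling (4.5). Lemma 4.1(ii) now gives the bound $C\omega$, while (4.2) and (4.4) give $C(1+\lambda^{-1})\varepsilon\omega$. This proves the claim for $r=1$.

*Step 2: verification.* For $s'=\Phi_i(s)$ we have $f(s')=f(s)+\Delta_i(s)$. Hence
$$f_i(s)+\beta\,\mathbb EW^\lambda(s')-Q_i^\lambda(s)=\beta\,\mathbb E\big[v_{s'}(f(s'))-v_s(f(s'))\big],$$
and this has modulus at most $E(\varepsilon)$. For any policy, put
$$G_t=W^\lambda(s_t)-U_t\cdot Q^\lambda(s_t)-\lambda\mathcal H(U_t).$$
Then $G_t\ge0$, with equality for $\hat\varphi^\lambda$.

By Lemmas 4.1(i) and 4.2, $\mathbb E|W^\lambda(s_t)|$ grows at most linearly in $t$, so (4.1) applies with $w=W^\lambda$. Since $E$ is non-decreasing and $\|d_t\|\le\varepsilon$, we obtain
$$\Big|W^\lambda(s)-V^{\lambda,\varphi}(s)-\mathbb E_s\sum_{t\ge0}\beta^tG_t\Big|\le\frac{E(\varepsilon)}{1-\beta}.\tag{4.7}$$
Taking the supremum over policies gives $|V^\lambda-W^\lambda|\le E(\varepsilon)/(1-\beta)$. Thus (4.7) also holds with $V^\lambda$ in place of $W^\lambda(s)$, if its right side is doubled.

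Since $E(\varepsilon)\le C\varepsilon^3(1+(\lambda+\varepsilon)^{-r})$, Theorem 2.1 follows. The case $\lambda=0$, $r=1$ gives (2.5).

*Step 3: the Gaussian constant.* For a normalised Gaussian bandit we compute $E$ directly. One step changes $d$ to some $d'$ with $\|d-d'\|\le\varepsilon^2$. For $M\succeq0$,
$$(I+M)^{-1/2}=\frac1\pi\int_0^\infty\big((1+u)I+M\big)^{-1}u^{-1/2}\,du.$$
By the resolvent identity, this map is $\tfrac12$-Lipschitz in operator norm. Therefore $\|\sigma_j(d)-\sigma_j(d')\|\le\frac32\varepsilon^2$ for every $j$.

Run the tangent walks $x_t$ and $x_t'$ for $d$ and $d'$ from the same point, with the same actions and the same normal vectors. Each coordinate of $x_t-x_t'$ is a sum of $t$ conditionally centred normal increments, each with standard deviation at most $\frac32\varepsilon^2$. The sub-Gaussian maximal inequality gives
$$\mathbb E|x_t-x_t'|_\infty\le\tfrac32\varepsilon^2\sqrt{2t\log(2K)}.$$
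By Cauchy–Schwarz, $\sum_t\beta^t\sqrt t\le(1-\beta)^{-3/2}$. Hence (4.6) holds with $E(\varepsilon)=\frac32\sqrt{2\log(2K)}\,(1-\beta)^{-3/2}\varepsilon^2$, and Step 2 gives the stated constant. ∎

### 4.3 Analysis of the semi-index

From now on $\lambda=0$. We use Kac's formula [8]: a random walk with integrable steps and $\Sigma_0=0$ satisfies
$$\mathbb E\max_{0\le j\le n}\Sigma_j=\sum_{j=1}^n\frac1j\,\mathbb E\,\Sigma_j^+.$$

**Lemma 4.3.** *Suppose $Y_i=X_ie_i+X_i'\mathbf 1$, where $X_i$ and $X_i'$ are centred integrable real variables. Put $\mathcal I_i=x_i+\ell(X_i)$ and $\delta_i=\max_j\mathcal I_j-\mathcal I_i$. Then*
$$(1-\beta)\delta_i\le v(x)-q_i(x)\le\frac{\delta_i}{1-\beta}.$$

*Proof.* By the translation property in Lemma 4.1(i), the terms $X_i'\mathbf 1$ drop out of (2.2). We may therefore suppose that arm $i$, after $n$ plays, pays $x_i+\Sigma_n^i$, where the $\Sigma^i$ are independent walks drawn in advance. Write
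$$x_i+\Sigma^i_n=\pi_n^i+R_n^i-\ell(X_i),\qquad \pi_n^i=\mathcal I_i+\min_{j\le n}\Sigma_j^i,\qquad R_n^i=\Sigma_n^i-\min_{j\le n}\Sigma_j^i.$$
The *charge* $\pi_n^i$ is non-increasing in $n$, and $R^i$ is the Markov chain $R\mapsto(R+X_i)^+$.

Let $h_i(y)=\mathbb E\big[\sum_n\beta^n(R^i_n-\ell(X_i))\mid R_0^i=y\big]$. By time reversal, $R^i_n$ started from zero has the law of $\max_{j\le n}\Sigma_j^i$. Kac's formula then gives $h_i(0)=0$. Since $h_i$ is non-decreasing, $h_i\ge0$.

For a given policy, let $\pi(t)$ be the charge of the arm played at time $t$, and let $R^j(t)$ be the current value of $R^j$. Telescoping $\beta^t\sum_jh_j(R^j(t))$, which starts at zero, shows that the value of the policy is
$$\mathbb E\sum_t\beta^t\pi(t)-(1-\beta)\,\mathbb E\sum_t\beta^t\sum_{j\ne A_t}h_j(R^j(t)).$$

Consider a policy which always plays an arm of greatest current charge, and keeps its previous arm in a tie. It leaves an arm only at a new minimum, where $R^j=0$, so the second term vanishes. It also lists the charges in non-increasing order, and so maximises every partial sum $\sum_{u\le t}\pi(u)$ pathwise. Now
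$$\sum_t\beta^t\pi(t)=(1-\beta)\sum_t\beta^t\sum_{u\le t}\pi(u).$$
Hence this policy is optimal, whichever maximiser of $\mathcal I$ it starts with. The term $t=0$ shows that starting with arm $i$ costs at least $(1-\beta)\delta_i$.

Finally, arm $i$ is optimal at $x+\delta_ie_i$, so
$$v(x)\le v(x+\delta_ie_i)=q_i(x+\delta_ie_i)\le q_i(x)+\frac{\delta_i}{1-\beta}.\qquad∎$$

*Proof of Theorem 2.3.* Fix $s$, put $x=f(s)$, and let $A$ maximise (2.4). Let $(v,q)$ solve (2.2) with increments $\Gamma(s)$. By Lemmas 4.1(ii) and 4.2,
$$W(s)-Q_A(s)\le v(x)-q_A(x)+C\varepsilon^2.\tag{4.8}$$

*Step 1: $v(x)-q_A(x)\le C\eta$.* For each $i$ choose $j(i)\ne i$, and put
$$X_i=X_{ij(i)},\qquad Y_i=X_ie_i+(\Gamma_i)_{j(i)}\mathbf 1.$$
The $i$-th coordinate of $\Gamma_i-Y_i$ is zero, and its $l$-th coordinate for $l\ne i$ is $X_{ij(i)}-X_{il}$. So $\mathbb E|\Gamma_i-Y_i|\le C\eta$.

By (2.3), $\alpha_i$ is within $C\eta$ of $\mathcal I_i-\max_{j\ne i}\mathcal I_j$. A maximiser of $\mathcal I$ therefore has $\alpha_i\ge-C\eta$. It follows that $\alpha_A\ge-C\eta$, and hence $\delta_A\le C\eta$. Lemmas 4.3 and 4.1(ii) complete the step.

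*Step 2: $v(x)-q_A(x)\le C\varepsilon^k/(\varepsilon+g)^{k-1}$.* We may assume $K\ge3$ and $x_1\ge x_2\ge\dots\ge x_K$. By (2.3) there is a constant $L$ with $0\le\ell_{ij}\le L\varepsilon$. If $g\le2L\varepsilon$, the bound follows from Step 1, because $\eta\le C\varepsilon$.

Suppose $g>2L\varepsilon$, and put $z=x_1-x_2+\ell_{12}-\ell_{21}$. If $z\ge0$, then $\alpha_1\ge\min(z,g-L\varepsilon)\ge0$. If $z\le0$, then $x_2\ge x_1-L\varepsilon$, so $\alpha_2\ge\min(-z,g-2L\varepsilon)\ge0$. Thus $\alpha_A\ge0$. For $j\ge3$ we have $\alpha_j\le L\varepsilon-g<0$. Consequently $A\in\{1,2\}$, and $A$ has the larger of the indices $x_1+\ell_{12}$ and $x_2+\ell_{21}$.

Let $\tilde v\le v$ be the value of the walk when only arms 1 and 2 are allowed. It depends only on the first two coordinates, where Lemma 4.3 applies with $X_1=X_{12}$ and $X_2=X_{21}$. So $A$ is optimal for this restricted problem, and $\tilde v(x)\le q_A(x)$.

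Always playing arm 1 gives $\tilde v(y)\ge y_1/(1-\beta)$. For $i\ge3$ and any $y$, it follows that
$$y_i+\beta\,\mathbb E\tilde v(y+\Gamma_i)-\tilde v(y)\le y_i-y_1+C\varepsilon\le2|y-x|_\infty+C\varepsilon-g.$$
For $i\le2$ the left side is non-positive. By (4.1),
$$v(x)-\tilde v(x)\le\sup\sum_t\beta^t\,\mathbb E(\zeta_t-g)^+,\qquad\zeta_t=2|x_t-x|_\infty+C\varepsilon,$$
where the supremum is over controls of the walk $(x_t)$. Minkowski's inequality gives $\|\zeta_t\|_{L^k}\le C(1+t)\varepsilon$. Since $(\zeta-g)^+\le\min(\zeta,\zeta^k/g^{k-1})$, the step follows.

*Step 3: summation along the path.* Lemma 4.2 gives $|\eta(s')-\eta(s)|\le C\omega$ whenever $\|d'\|\le\varepsilon$. Hence
$$\mathbb E\eta(s_t)\le\eta(s)+Ct\varepsilon^2.$$
Also $|g(s_t)-g(s)|\le2|f(s_t)-f(s)|_\infty$. By Markov's inequality,
$$\mathbb P\big(g(s_t)<g(s)/2\big)\le\min\{1,(Ct\varepsilon/g(s))^{k-1}\}.$$
The function $\varepsilon^k/(\varepsilon+g)^{k-1}$ increases in $\varepsilon$ and is at most $\varepsilon$. Its expectation at $s_t$ is therefore at most $C(1+t)^{k-1}$ times its value at $s$. Inserting (4.8) and Steps 1 and 2 into (2.5) proves the theorem. ∎

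### 4.4 Lower bounds

*Proof of Theorem 2.4.* All our models have $\Theta=\mathbb R$, $\mathcal D=[0,1]$, $f=(m,0)$ and $\mu=0$. Arm 2 leaves the state unchanged.

Let $w(x)=v(x,0)$, where $v$ solves (2.2) with $Y_1=Ze_1$ and $Y_2=0$. Playing arm 2 has value $\beta w(x)$. By Lemma 4.3, $w=0$ on $(-\infty,-c_\beta]$, and
$$w(x)=x+\beta\,\mathbb Ew(x+Z)\ge x+c_\beta\qquad(x\ge-c_\beta).\tag{4.9}$$
Committing to one arm gives $w(x)\ge x^+/(1-\beta)$, and by (4.9) this is strict on $(-c_\beta,0]$. Define
$$\Lambda(u)=-u+\frac\beta{1-\beta}\,\mathbb E(Z-u)^+.$$
Evaluating (4.9) at $-c_\beta$ shows that $\Lambda(c_\beta)<0$. Fix $u\in(0,c_\beta)$ with $\Lambda(u)<0$.

We also use a variable $Z_\rho$ which equals $\pm\rho^{-1/2}$ with probability $\rho/2$ each, and zero otherwise. It has variance one, and $\mathbb E|Z_\rho|=\sqrt\rho$.

*Part 1.* Take the Gaussian bandit with $N_1=\gamma Z$ and $b_1=-\gamma^2$, where $\gamma=d/\sqrt{1+d}$. Start at $m=-u\gamma$. Lemma 4.3 gives $W-Q_2\ge(1-\beta)(c_\beta-u)\gamma$. By (2.5), it suffices to show that each policy starts with arm 2 with probability bounded below.

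Greedy chooses arm 2 because $m<0$. KG maximises $f_i+\frac\beta{1-\beta}\big(\mathbb E\max_jf_j(\Phi_i)-\max_jf_j\big)$. Its two scores are $\gamma\Lambda(u)<0$ and $0$, so it also chooses arm 2.

By [4, Section 4.1], ARC chooses arm 2 with probability $(1+e^{a/\lambda})^{-1}$, where
$$a=m+\frac{\beta\gamma^2}{2\lambda(1-\beta)}\,\nu(1-\nu),\qquad\nu=\frac{e^{m/\lambda}}{1+e^{m/\lambda}}\le e^{-u\gamma/\lambda}.$$
Thus $a/\lambda\le\frac\beta{2(1-\beta)}\sup_{y>0}y^2e^{-uy}$, which is finite and independent of $\lambda$ and $d$.

*Part 2.* Replace $Z$ by $Z_\rho$ in the same model. By (2.3), we can fix $\rho$ with $\ell(Z_\rho)\le u/2$. At the same state, Lemma 4.3 now gives $W-Q_1\ge(1-\beta)u\gamma/2$. A feedback policy chooses one of the arms with probability at least $1/2$. Apply (2.5) in the model where that arm is wrong.

*Part 3.* Fix a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $[1/2,3]$ and equals one on $[1,2]$. Consider the two models
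$$b=0,\qquad N_1^\pm=d\,\big(1\pm\varepsilon\chi(m/\varepsilon+c_\beta)\big)Z.$$
They satisfy (H.1)–(H.3) uniformly in $\varepsilon\le1/2$, and they agree near the state $(-c_\beta\varepsilon,\varepsilon)$. Set $d=\varepsilon$, and measure means and values in units of $\varepsilon$. The optimal values $w^\pm$ are the fixed points of the monotone contractions
$$T^\pm\psi(x)=\max\Big\{\beta\psi(x),\ x+\beta\,\mathbb E\psi\big(x+(1\pm\varepsilon\chi(x+c_\beta))Z\big)\Big\}.$$

The function $w$ is convex, Lipschitz and not affine. So $\partial_\tau\mathbb Ew(x+\tau Z)$ is continuous and strictly positive for $\tau>0$. It follows that $T^-w\le w\le T^+w$. By (4.9), both inequalities hold with margin $c\varepsilon$ when $x+c_\beta\in[1,2]$, where $w\ge1$. Monotonicity gives $w^-\le T^-w$ and $w^+\ge T^+w$.

At $x=-c_\beta$, the value of starting with arm 1 is
$$x+\beta\,\mathbb Ew^\pm(x+Z)=\beta\,\mathbb E(w^\pm-w)(x+Z).$$
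In the plus model this is at least $c\varepsilon$, so arm 2 loses $(1-\beta)w^+(x)\ge c\varepsilon$. In the minus model it is at most $-c\varepsilon$, while $w^-\ge0$, so arm 1 loses at least $c\varepsilon$. A local rule has the same first action law in both models. Restoring the units gives a loss of $c\varepsilon^2$ in one of them.

*Part 4.* Take $b=0$ and $\sigma_1=d$, use the same units, and start at $x=-u$. In the first model the noise is $dZ$ everywhere. There arm 2 loses at least $(1-\beta)(c_\beta-u)$, by Lemma 4.3.

In the second model the noise is $dZ$ when $|m/\varepsilon+u|<\tau$, and $dZ_\rho$ otherwise. After a first step $Z$, the walk can be in this interval again only on the event
$$F=\{Z\in(-\tau,\tau)+\rho^{-1/2}\mathbb Z\}.$$
So every policy starting with arm 1 has $\mathbb E|x_t-x_1|\le t(\sqrt\rho+\mathbb P(F))$. The reward at time $t$ is at most $x_t^+$, so its value is at most $\Lambda(u)+C(\sqrt\rho+\mathbb P(F))$, with $C$ depending only on $\beta$.

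Choose first $\rho$ and then $\tau$ so small that this is below $\Lambda(u)/2<0$. These choices do not involve $\varepsilon$. Each arm now loses a constant in one of the two models, and we conclude as in Part 3. ∎

### 4.5 Multiple ties

*Proof of Theorem 2.5.* Brightwell and Winkler [3] proved that counting the linear extensions of a partial order is #P-complete. Let $\prec$ be a partial order on $\{1,\dots,n\}$ with $L$ linear extensions. We may assume that it contains a relation $a_0\prec b_0$. All constants in this proof are absolute.

*The bandit.* Take the prior $N(0,\varepsilon I)$ on $(\theta_0,\dots,\theta_n)$, and parameters $\rho\in(0,1)$ and $\tau\ge0$. The arms have the following expected rewards:

- one arm pays $0$, and one pays $\rho m_0$;
- for each $a\prec b$, one arm pays $y_{ab}=(m_a-m_b)/2$;
- one arm, the *probe*, pays $y_{a_0b_0}/2-\tau\rho\varepsilon$.

Every arm observes $\theta_1,\dots,\theta_n$ with unit noise. Only the probe also observes $\theta_0$, again with unit noise.

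Put $H_t=\max\{0,\max_{a\prec b}y_{ab}(t)\}$. This process does not depend on the policy. For $t\ge1$, the means $m_1(t),\dots,m_n(t)$ are independent centred normal variables with common variance $t\varepsilon^2/(1+t\varepsilon)\ge\varepsilon^2/2$. Therefore
$$\mathbb P(H_t=0)=\frac L{n!},\qquad\mathbb E\big(z-|y_{ab}(t)|\big)^+\le\frac{Cz^2}\varepsilon\quad(z\ge0).\tag{4.10}$$

*Later probes are negligible.* At time $t\ge1$, the probe pays at most $H_t-|y_{a_0b_0}(t)|/2$. It moves $m_0$ by at most $\varepsilon$ in conditional mean absolute value. Since $\beta=1/2$, it raises the expected discounted sum of the later maxima $\max(H,\rho m_0)$ by at most $\beta^t\rho\varepsilon$. The net gain from all such probes is thus at most
$$\sum_{t\ge1}\beta^t\,\mathbb E\big(\rho\varepsilon-|y_{a_0b_0}(t)|/2\big)^+\le C\rho^2\varepsilon.$$
Hence the optimal reward from time 1 onwards is
$$\sum_{t\ge1}\beta^t\,\mathbb E\max\big(H_t,\rho m_0(1)\big)+O(\rho^2\varepsilon).$$

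*The first decision.* Any first arm other than the probe pays zero and leaves $m_0(1)=0$. The probe pays $-\tau\rho\varepsilon$ and gives $m_0(1)=\gamma Z$, where $\gamma=\varepsilon/\sqrt{1+\varepsilon}$ and $Z$ is independent of $H$. If $H_t>0$, then $H_t=|y_{ab}(t)|$ for some relation. So (4.10) gives
$$\mathbb E(\rho\gamma Z-H_t)^+=\frac{L\rho\gamma}{n!\sqrt{2\pi}}+O(n^2\rho^2\varepsilon).$$
The advantage of the probe over each other first arm is therefore
$$\rho\varepsilon\Big(\frac L{n!\sqrt{2\pi}}-\tau+O(n^2\rho+\varepsilon)\Big).$$

Given an integer $0\le l\le n!$, choose a rational $\tau$ within $1/(100\,n!)$ of $(l+\frac12)/(n!\sqrt{2\pi})$. Take $\rho=c/(n^2n!)$ with $c$ small and rational, and take $\varepsilon\le\rho$. The advantage then has the sign of $L-l-\frac12$ and modulus at least $\rho\varepsilon/(10\,n!)$.

Require also that $2^{P(K+p)}\varepsilon^\kappa\le\rho/(40\,n!)$. All these data can be written with polynomially many bits. The assumed policy makes the wrong decision about probing with probability at most $1/4$, so its action probabilities reveal whether $L>l$. Bisection finds $L$ with $O(n\log n)$ calls. ∎

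## Appendix A. Proofs of auxiliary results

*Proof of Lemma 4.1.* The map $S^\lambda$ is convex and monotone, commutes with adding constants, and lies within $C\lambda$ of the maximum. Hence (2.2) defines a $\beta$-contraction on the functions at bounded distance from $\max_ix_i/(1-\beta)$.

Iterate it from $v_0=S^\lambda/(1-\beta)$. The first iteration moves $v_0$ by at most $C(\lambda+\max_i\mathbb E|Y_i|)$. Each iteration preserves convexity, monotonicity and the translation property, and the last two imply the Lipschitz bounds. This proves (i). The iteration also shows that $Q^\lambda$ is measurable in the state.

The iterates for $Y$ and $Y'$ satisfy
$$\|v_{n+1}-v_{n+1}'\|_\infty\le\beta\|v_n-v_n'\|_\infty+\max_i\sup_x\big|\mathbb Ev_n(x+Y_i)-\mathbb Ev_n(x+Y_i')\big|.\tag{A.1}$$
The Lipschitz bound on $v_n$ gives (ii) for $v$, and then (2.2) gives it for $q$.

Now let $\lambda>0$, and let $M_n^{(j)}$ be the supremum of the norm of the $j$-th derivative of $v_n$. We have $M_n^{(1)}\le C$. The gradient of $S^\lambda$ is a probability vector, and its $j$-th derivative is $O(\lambda^{1-j})$. The chain rule therefore gives
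$$M^{(2)}_{n+1}\le\beta M_n^{(2)}+C\lambda^{-1},\qquad M_{n+1}^{(3)}\le\beta M_n^{(3)}+C\lambda^{-1}M_n^{(2)}+C\lambda^{-2}.$$
So $M_n^{(j)}\le C\lambda^{1-j}$ for $j\le3$, uniformly in $n$.

The function $y\mapsto v_n(x+y)-\nabla v_n(x)\cdot y$ has gradient at most $C|y|/\lambda$. This bounds the last term of (A.1) by (4.2). A second-order Taylor expansion at $x$ bounds the same term by (4.3). Iterating (A.1) proves (iii). ∎

*Proof of Lemma 4.2.* Omit the index $i$, and put $J=\Phi(s)-s$. By (H.2), $J=(N,0)+O(\varepsilon^2)$. By (H.1),
$$|\Delta|+|\Gamma|\le C(|N|+\varepsilon^2),\qquad|\Delta-\Gamma|\le C(|N|^2+\varepsilon^2).\tag{A.2}$$
The first two assertions follow. Taylor's theorem and (A.2) also give
$$\mathbb E\Delta=\partial_mf\,\mu+\partial_df\,b+\tfrac12\operatorname{Tr}(\partial_m^2f\,\sigma\sigma^\top)+O(\varepsilon^3),$$
$$\mathbb E\Delta\Delta^\top=\partial_mf\,\sigma\sigma^\top(\partial_mf)^\top+O(\varepsilon^3),$$
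where the trace is taken for each coordinate of $f$. The same formulas hold at $s'$.

Each leading term is a sum of products of a bounded Lipschitz function with an entry of some $\psi$ from (H.2). On the segment from $s$ to $s'$, the uncertainty has norm at most $\varepsilon$. Each term therefore changes by at most $C\varepsilon^2|m-m'|+C\varepsilon\|d-d'\|$, which proves (4.4).

For (4.5), couple $N$ and $N'$ as in (H.3). By (A.2) and the Lipschitz continuity of $\partial_mf$,
$$|\Delta-\Delta'|\le C\big(|N-N'|+|s-s'|\,|N'|+|N|^2+|N'|^2+\varepsilon^2\big).$$
Multiply by $\varepsilon+|\Delta|+|\Delta'|\le C(\varepsilon+|N|+|N'|)$ and take expectations. The first term contributes at most $C\varepsilon\omega$, by (H.3). The others contribute at most $C\varepsilon^2|s-s'|+C\varepsilon^3\le C\varepsilon\omega$. ∎
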